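# Breaking the curse of dimensionality for dividends and capital injections under Hawkes claims with bounded-variation densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the dividend and capital-injection problem, with optional bankruptcy, of an insurer whose $d$ lines generate claims according to a mutually exciting Hawkes process with exponential kernels. We assume bounds on the decay rates, the mean claim sizes and the total variation of the claim densities. No stability or net profit condition is needed.

We construct a Monte Carlo algorithm that computes the value to root mean square accuracy $\varepsilon$, and each decision of an $\varepsilon$-optimal strategy, in $Cd\,\varepsilon^{-p}$ operations. Here $C$ and $p$ depend only on the above bounds, the total premium rate, the discount rate and the injection cost. On a finite horizon every $p>2$ is attained, with $C$ depending also on $p$ and the horizon. If the decay rates are distinct and all excitation coefficients are positive, every $p>2$ is attained on the infinite horizon too, for any dimension and discount rate. In this last result the constant depends on the portfolio and is not explicit.

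## 1 Introduction

Since de Finetti [9], the value of an insurance company has commonly been measured by the discounted dividends it can pay. With Poisson or Brownian risk the problem has one state variable, even when shareholders may inject capital, as in Kulenko and Schmidli [18] and Løkka and Zervos [20]. Clustering of claims adds a state variable for each intensity.

Albrecher, Azcue and Muler [3] treat a shot-noise intensity by discretising the state space. Aubert, Chevalier and Ly Vath [1] introduce the problem with Hawkes claims, capital injections and optional bankruptcy. They solve it numerically by finite differences for one line. For three lines they train barrier policies by reinforcement learning and compare them with a heuristic, since no reference solution is available. Their experiments suggest that simulation can handle many lines, but give no bound on the distance to the optimum. Related approximation and learning methods for Hawkes-driven control appear in [2, 5, 19].

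For discrete-time control with finitely many actions, dimension-free simulation methods go back to Rust [23], who needs regular transition densities, and to Kearns, Mansour and Ng [17], whose cost is quasi-polynomial. Beck, Jentzen, Kleinberg and Kruse [4] obtain a polynomial cost, with an exponent depending on the discount factor and the number of actions. The two-action case is studied further in [26]. Better exponents are known under conditions on near-optimal actions [14], under entropy regularisation [13], or at fixed nesting depth [25]. Meunier, Reisinger and Zhang [21] allow general action spaces in the regularised case. These results do not cover the dividend problem. An action is here an entire dividend schedule, the claim rate is unbounded, and the right to go bankrupt destroys concavity.

The present work shows that the multi-line problem of [1] can be solved at scale, over all admissible strategies. We assume that the decay rates, the mean claim sizes and the total variations of the claim densities are bounded, and we fix the total premium rate, the discount rate and the injection cost. We prove three results.

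- Surplus need only be retained when both the surplus and the total intensity lie below explicit levels independent of $d$ (Theorem 3.4). This establishes the intensity threshold observed numerically in [1].
- The problem can be solved at cost $Cd\,\varepsilon^{-p}$, with $C$ and $p$ independent of $d$. On a fixed finite horizon any $p>2$ is possible (Theorems 4.3 and 4.4).
- For each portfolio with distinct decay rates and positive excitation coefficients, the infinite-horizon problem can be solved at cost $C\varepsilon^{-2-\theta}$ for every $\theta>0$ (Theorem 5.4). The constant depends on $\theta$ and on the portfolio, and is not explicit.

The last exponent is, up to $\theta$, that of plain Monte Carlo for a single expectation. It requires no barrier structure, uniqueness of the optimal strategy, margin condition or regularisation. The three-line example of [1] satisfies all the assumptions.

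We use the reduction to claim times of Davis [8], and the multilevel method of Heinrich [15] and Giles [12] in the recursive form of [4, 10]. Two further ingredients make these tools effective. First, cutting the reserve into layers shows that a sample estimates all dividend schedules simultaneously at the Monte Carlo rate. Second, a schedule chosen from an estimate of accuracy $\sigma$ loses only $o(\sigma)$, even if many schedules are optimal. This is related to the action-gap phenomenon [11] and to the directional differentiability of optimal values [24].

Section 2 presents the model. Section 3 bounds the retention region and derives a contracting Bellman operator. Section 4 constructs the multilevel estimate. Section 5 accelerates it by policy iteration.

## 2 Modelling a multi-line portfolio

### 2.1 Surplus dynamics and objective function

We use the multi-line model of [1]. The counting process $N^i$ of line $i\le d$ has intensity
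$$d\lambda^i_t=a^i(b^i-\lambda^i_t)\,dt+\sum_j\eta^{ij}\,dN^j_t,\qquad \lambda_0=y\in\mathcal Y:=\prod_i[b^i,\infty),$$
with $a^i,b^i>0$ and $\eta^{ij}\ge0$. We write $|y|=\sum_iy^i$. Given the arrivals, claim sizes are independent and positive, with density $f^i$ on line $i$. A generic such size is denoted by $U^i$.

Let $\tau_k$, $I_k$ and $U_k$ be the time, line and size of the $k$-th claim, and let $Y_k$ be the intensity vector just after it. Since $|Y_k|$ grows at most linearly, $\tau_k\to\infty$. With total premium rate $c>0$, the surplus is
$$X_t=x+ct-\sum_{\tau_k\le t}U_k-Z_t+K_t .$$

A strategy consists of non-decreasing dividend and injection processes $Z$ and $K$. They are adapted to the claims and to independent random numbers. Dividends may not make the surplus negative, and $\mathbb E\int e^{-\rho t}dK_t<\infty$. Ruin occurs at the first time $T$ at which a deficit is not immediately covered. For $\rho>0$ and $\delta>1$, the value function is
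$$v(x,y)=\sup_{(Z,K)}\mathbb E\int_{[0,T]}e^{-\rho t}(dZ_t-\delta\,dK_t).$$

The following assumption is in force throughout.

**Assumption A.** For all $i$, we have $a^i\le\bar a$ and $\mathbb EU^i\le\mu$, and $f^i$, extended by zero to $\mathbb R$, has total variation at most $\kappa$.

This covers exponential, phase-type, Pareto and lognormal claims. It implies $f^i\le\kappa/2$. It also implies that, for bounded $g$,
$$(g*f^i)'(x)=\int g(x-u)\,df^i(u)\quad\text{a.e.},\tag{2.1}$$
so that $g*f^i$ is $\kappa\|g\|_\infty$-Lipschitz.

A constant is called *uniform* if it depends only on $(c,\rho,\delta,\bar a,\mu,\kappa)$. In particular it does not depend on $d$, $b$, $\eta$ or the initial state. In Sections 3 and 4, $C$ denotes a uniform constant unless stated otherwise.

### 2.2 Pre-claim intensity

We abbreviate $(\tau_1,I_1,U_1)$ to $(\tau,I,U)$. Before $\tau$, the intensity is $\tilde\lambda^i_t=b^i+(y^i-b^i)e^{-a^it}$. Its sum $\ell(t)=|\tilde\lambda_t|$ satisfies
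$$-\bar a\ell\le\ell'\le0,\qquad |Y_1|\ge\ell(\tau).\tag{2.2}$$
The weight $p_y(t)=e^{-\rho t}\mathbb P_y(\tau>t)$ satisfies, for $s\le t$,
$$p_y(t)\le e^{-\rho t},\qquad\int_t^\infty p_y\,(\ell+\rho)\le p_y(t),\qquad p_y(s)\ge p_y(t)\,e^{\int_s^t\ell}.\tag{2.3}$$

### 2.3 Computational cost

We count one operation for each arithmetic operation, comparison, integer part, memory access, elementary function or uniform random number. Evaluating $\mathbb P(U^i\le x)$ or $\mathbb E[U^i\wedge x]$ also counts as one operation. Simulating $(\tau,I,Y_1)$ costs $O(d)$, because $\tau$ is the minimum of $2d$ explicit independent times [7]. In Section 5, drawing a claim size counts as one operation as well.

**Definition 2.1 (Solvability).** The problem is *solvable at cost $N(\varepsilon)$* if, for each $\varepsilon\in(0,1)$, there is a randomised algorithm with the following properties.

- At any state $(x,y)$ it uses at most $N(\varepsilon)$ operations.
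- It returns an estimate of $v(x,y)$ with root mean square error at most $\varepsilon$.
- It returns the actions to take until the next claim. The strategy that calls it at time $0$ and after each claim has expected reward at least $v-\varepsilon$.

## 3 Theoretical analysis

### 3.1 Dividend plans

We fix the uniform constants
$$R=\frac c\rho,\qquad\omega=\frac1{2+\kappa R},\qquad A=\frac4\omega\Big(c+\frac{\bar aR}\omega\Big),\qquad \bar t=\frac1{2\kappa c}\wedge\frac{\log2}{\bar a},$$
$$\Lambda=8\kappa A\vee\frac{4(\delta-1)}{\rho \bar t^{\,2}},\qquad L=R+\frac{(\delta-1)\mu\Lambda}\rho,\qquad\chi=\frac\Lambda{\Lambda+\rho},$$
and set $r(y)=R\wedge(A/|y|)$. Let $\mathcal B$ be the Banach space of bounded Borel functions $\psi$ on $\mathbb R\times\mathcal Y$ that vanish for $x<-r(y)$, with the supremum norm.

A *plan* from $x\ge0$ is a function $\xi:[0,\infty)\to[0,\infty)$ with $\xi_0\le x$ and $\xi_t-ct$ non-increasing. It describes the reserve held as long as no claim occurs. Let $\Pi^0(x)$ be the set of these plans. Let $\Pi(x,y)$ consist of those with $\xi\le L$ and $\xi_t=0$ whenever $\ell(t)>\Lambda$.

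For $\psi\in\mathcal B$ and $x\ge0$, put
$$G^i\psi(x,y)=\mathbb E\,\psi(x-U^i,y)-\mathbb E[U^i\wedge x],$$
and define
$$\begin{aligned}Q_y\psi(\xi)&=\mathbb E_y\Big[\int_0^\tau e^{-\rho t}(c-\rho\xi_t)\,dt+e^{-\rho\tau}G^I\psi(\xi_\tau,Y_1)\Big]\\&=\int_0^\infty p_y(t)\Big[c-\rho\xi_t+\sum_i\tilde\lambda^i_t\,G^i\psi(\xi_t,\tilde\lambda_t+\eta^{\cdot i})\Big]dt .\end{aligned}\tag{3.1}$$
By integration by parts, $x+Q_y\psi(\xi)$ is the expected discounted reward from following $\xi$ and receiving $X_\tau^++\psi(X_\tau,Y_1)$ at the first claim.

Write $\operatorname{dist}(\xi,\xi')=\int_0^\infty e^{-\rho t}|\xi_t-\xi'_t|\,dt$. For non-negative functions vanishing on $\{\ell>\Lambda\}$, (2.1) gives
$$|Q_y\psi(\xi)-Q_y\psi(\xi')|\le\big(\rho+\Lambda+\Lambda\kappa\|\psi\|\big)\operatorname{dist}(\xi,\xi').\tag{3.2}$$

We next discretise plans. At level $n$, let $h=L2^{-n}$ and $t_j=jh/c$. A *grid plan* has values $\xi_{t_j}\in\{0,h,\dots,L\}$ with $\xi_{t_{j+1}}\le\xi_{t_j}+h$, and $\xi_{t_j}=0$ for $t_j\ge n/\rho$. On the time cell $[t_j,t_{j+1})$ it grows at rate $c$ if $\xi_{t_{j+1}}=\xi_{t_j}+h$, and is constant otherwise.

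Let $\Pi_n(x,y)$ be the finite set of grid plans in $\Pi(x,y)$. Membership means that $\xi_0\le x$, and that $\xi_{t_j}=\xi_{t_{j+1}}=0$ whenever $\ell(t_j)>\Lambda$.

**Lemma 3.1 (Rounding of plans).** *Let $\xi\in\Pi(x,y)$ and choose any points $s_j\in[t_j,t_{j+1})$. There is $\xi'\in\Pi_n(x,y)$ with $\operatorname{dist}(\xi,\xi')\le C2^{-n}$ and $|\xi'_{s_j}-\xi_{s_j}|\le2h$ whenever $t_j<n/\rho$.*

*Proof.* Put $\zeta_j=\xi_{s_j}-c(s_j-t_j)$. Then $\zeta_j\le\xi_{t_j}$ and $\zeta_{j+1}\le\zeta_j+h$. Set $\xi'_{t_j}=h\lfloor\zeta_j^+/h\rfloor$ for $t_j<n/\rho$, and $\xi'_{t_j}=0$ afterwards. If $\ell(t_j)>\Lambda$, then $\xi$ vanishes at $t_j$ and just after it, so $\xi_{t_{j+1}}<h$. Hence $\xi'\in\Pi_n(x,y)$.

On a cell with $t_j<n/\rho$ we have $|\xi'_t-\xi_{s_j}|\le2h$. The oscillation of $\xi$ on that cell is at most $h+z_j$, where $z_j=\xi_{t_j}+h-\xi_{t_{j+1}}\ge0$. Summation by parts gives $\sum_je^{-\rho t_j}z_j\le L+h+R$. Therefore
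$$\operatorname{dist}(\xi,\xi')\le\frac{3h}\rho+\frac hc(L+h+R)+\frac L\rho e^{-n}.\qquad\square$$

### 3.2 The Bellman operator

Let $[\,\cdot\,]_y$ denote projection onto $[0,r(y)]$, and define
$$\mathcal T\psi(x,y)=\Big(\Big[\sup_{\xi\in\Pi(x^+,y)}Q_y\psi(\xi)\Big]_y-\delta x^-\Big)^+ .$$
By Lemma 3.1 the supremum may be taken over countably many plans, so $\mathcal T$ maps $\mathcal B$ into itself. The next result says that, although claims arrive at an unbounded rate, those that the firm survives arrive at rate at most $\Lambda$.

**Proposition 3.2 (Contraction).** *For $\xi\in\Pi(x,y)$,*
$$\mathbb E_y\big[e^{-\rho\tau}\mathbf 1_{\{\xi_\tau-U\ge-r(Y_1)\}}\big]\le\int_0^\infty p_y\,(\ell\wedge\Lambda)\le\chi.\tag{3.3}$$
*Consequently, for $\psi,\psi'\in\mathcal B$,*
$$|\mathcal T\psi-\mathcal T\psi'|(x,y)\le\sup_{\xi\in\Pi(L,y)}\mathbb E_y\big[e^{-\rho\tau}|\psi-\psi'|(\xi_\tau-U,Y_1)\big]\le\|\psi-\psi'\|\int_0^\infty p_y\,(\ell\wedge\Lambda),\tag{3.4}$$
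*and $\mathcal T$ has a unique fixed point $\varphi$.*

*Proof.* If $\ell(t)>\Lambda$, then $\xi_t=0$. By (2.2), given $\tau=t$, the event in (3.3) then has probability at most $\kappa A/(2\ell(t))\le\Lambda/\ell(t)$. This proves the first inequality. The second follows from $\ell\wedge\Lambda\le\chi(\ell+\rho)$ and (2.3). Finally, (3.4) follows from (3.1) and (3.3). $\square$

We now check that the restrictions built into $\mathcal T$ lose nothing. Put
$$D(x)=1+(\delta-1)\big(1\wedge(1-x/L)^+\big).$$
Let $\mathcal C$ be the set of $\psi\in\mathcal B$ such that $0\le\psi(x,y)\le(r(y)-x^-)^+$, and such that $x\mapsto x^++\psi(x,y)$ is Lipschitz with derivative in $[0,D(x)]$.

**Proposition 3.3 (Invariant class).** *Let $\psi\in\mathcal C$ and $x\ge0$. Then*
$$0\le\sup_{\Pi(x,y)}Q_y\psi=\sup_{\Pi^0(x)}Q_y\psi\le r(y).$$
*Moreover $\mathcal T\psi\in\mathcal C$, and $\varphi\in\mathcal C$.*

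*Proof.* **i) Bounds.** The plan $\xi=0$ gives $Q_y\psi\ge0$.

Since $\mathbb P(U^i>u)\ge1-\kappa u/2$, we have $\mathbb E[U^i\wedge R]\ge\omega R$. By concavity, $\mathbb E(w-U^i)^+\le(1-\omega)w$ for $w\in[0,R]$. Hence
$$G^i\psi(x,y')\le\mathbb E(x+r(y')-U^i)^+-x\le(1-\omega)r(y').$$
Every plan therefore satisfies $Q_y\psi(\xi)\le\mathbb E\,\Xi$, where
$$\Xi=R(1-e^{-\rho\tau})+(1-\omega)e^{-\rho\tau}r(Y_1)\le R .$$

The variable $\mathcal E=\int_0^\tau\ell$ is standard exponential, and $\ell\ge|y|-\bar a\mathcal E$ on $[0,\tau]$. On the event $\{\bar a\mathcal E\le\omega|y|/2\}$ we thus have $\tau\le2\mathcal E/|y|$ and $|Y_1|\ge(1-\omega/2)|y|$. On this event,
$$|y|\,\Xi\le2c\,\mathcal E+(1-\omega/2)A .$$
The complementary event has probability at most $2\bar a/(\omega|y|)$. It follows that
$$|y|\,\mathbb E\,\Xi\le2c+(1-\omega/2)A+2\bar aR/\omega=A .$$

**ii) High intensities.** Let $|y'|\ge\Lambda/2$, so that $r(y')\le1/(4\kappa)$. Let $0\le x_1\le1/(2\kappa)$ and $x_2>x_1$. Between $x_1$ and $x_2$, the function $\psi(\cdot,y')*f^i$ increases by at most $\frac14\big((x_2-x_1)\wedge\frac1\kappa\big)$. The function $\mathbb E[U^i\wedge\cdot\,]$ increases by at least $\frac12\big((x_2-x_1)\wedge\frac1{2\kappa}\big)$. Hence
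$$G^i\psi(x_2,y')\le G^i\psi(x_1,y').\tag{3.5}$$

Suppose that $t^*=\inf\{t:\ell(t)\le\Lambda\}$ is positive. Given $\xi\in\Pi^0(x)$, put
$$\xi'_t=\xi_t\wedge c(t-t^*)^+,\qquad\Delta=\xi-\xi',\qquad t'=t^*+\bar t .$$
For $t\le t'$ we have $\ell(t)\ge\Lambda/2$ and $\xi'_t\le1/(2\kappa)$, so (3.5) applies. If $t^*=\infty$, this already shows that $\xi'$ is at least as good as $\xi$.

Otherwise, note that $\Delta$ is non-increasing after $t^*$ and that $(G^i\psi)'\le\delta-1$. By (2.3),
$$Q_y\psi(\xi)-Q_y\psi(\xi')\le\Delta_{t'}\,p_y(t')\Big(\delta-1-\rho\int_0^{\bar t}e^{\Lambda u/2}du\Big)\le0,$$
because the integral is at least $\Lambda\bar t^{\,2}/4$. We may therefore assume that $\xi=0$ on $\{\ell>\Lambda\}$.

**iii) Large reserves.** As $D$ is $(\delta-1)/L$-Lipschitz,
$$(G^i\psi)'(x)\le\mathbb E\,D(x-U^i)-1\le D(x)-1+\rho/\Lambda .$$
When $\ell(t)\le\Lambda$, the bracket in the second line of (3.1) thus has derivative at most $\ell(t)(D(\xi_t)-1)$ with respect to $\xi_t$. Since $D=1$ on $[L,\infty)$, the plan $\xi\wedge L$ is at least as good as $\xi$. The two suprema are therefore equal.

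**iv) Invariance.** Let $0\le x_1<x_2$ and $\xi\in\Pi(x_2,y)$. The plan $\xi_t\wedge(x_1+ct)$ belongs to $\Pi(x_1,y)$. By iii), it loses at most
$$\int_0^\infty p_y(t)\ell(t)\int_{x_1+ct}^{x_2+ct}(D(u)-1)\,du\,dt\le\int_{x_1}^{x_2}(D(u)-1)\,du .$$
This gives the slope bound for $\mathcal T\psi$ on $x\ge0$. The other conditions follow from the definition of $\mathcal T$. Finally, $\mathcal C$ is closed and contains $0$, so it contains $\varphi$. $\square$

### 3.3 Characterisation of the value function

A *decision* at $(x,y)$ is either to abandon the firm, or to inject $x^-$ and follow a plan $\xi\in\Pi(x^+,y)$. Abandonment is allowed only if $x<0$, and is compulsory if $x<-r(y)$. The *loss* of a decision is
$$\gamma=\varphi(x,y)-\mathbf 1_{\{\text{continue}\}}\big(Q_y\varphi(\xi)-\delta x^-\big)\ge0 .$$

**Theorem 3.4 (Bounded retention region).** *Under Assumption A, $v(x,y)=x^++\varphi(x,y)$. In particular:*

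- *$0\le v(x,y)-x^+\le R\wedge(A/|y|)$;*
- *$v(x,y)=v(L,y)+x-L$ for $x\ge L$;*
- *$v(x,y)=v(0,y)+x$ for $x\ge0$ and $|y|>\Lambda$.*

*Moreover, a randomised decision rule with expected loss at most $\varepsilon$ at every state defines an $\varepsilon/(1-\chi)$-optimal strategy.*

*Proof.* The function $V=x^++\varphi$ is non-negative, and it is non-decreasing and $\delta$-Lipschitz in $x$. Given the past and the auxiliary random numbers, any strategy follows deterministic schedules $(z,k)$ until the next claim [8].

Suppose first that $x\ge0$, and put $z'_t=\sup_{s\le t}(z_s-k_s)^+$. Then $z'_t\le x+ct$, and $\Delta=z-z'$ satisfies $0\le\Delta\le k$. Compare $(z,k)$ with $(z',0)$, both followed by the reward $V$ at the claim. Since $\Delta-\delta k\le0$, integration by parts bounds the advantage of $(z,k)$ by
$$e^{-\rho\tau}(\Delta_\tau-\delta k_\tau)+e^{-\rho\tau}\delta(k_\tau-\Delta_\tau)\le0 .$$
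By Proposition 3.3, the expected one-period reward is thus at most $V(x,y)$. If $x<0$, it is at most $(\delta x+V(0,y))^+=V(x,y)$. We iterate over claims and use $V\ge0$, $\tau_k\to\infty$ and dominated convergence. This gives $v\le V$.

Conversely, a decision with loss $\gamma$ has expected one-period reward $V-\gamma$. Both $V$ and $\gamma$ vanish for $x<-r(y)$, and $V\le L+R$ after each claim. By (3.3), the discounted probability of reaching the $k$-th claim and being left with a surplus of at least $-r(Y_k)$ is at most $\chi^k$. Iteration shows that a rule with expected loss at most $\varepsilon$ earns at least $V-\varepsilon/(1-\chi)$.

Measurable rules with arbitrarily small loss exist: take the first sufficiently good plan in an enumeration of the grid plans. Hence $v=V$. The three listed properties follow from $\varphi=\mathcal T\varphi$. $\square$

For a diffusion model with random profitability, a threshold analogous to $\Lambda$ was obtained by Reppen, Rochet and Soner [22].

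## 4 Multilevel Monte Carlo estimate

By Theorem 3.4 it suffices to consider $x\le L$. We write $x_h=h\lfloor x/h\rfloor$. For a grid plan, we write $\xi^\flat_t=\xi_{t_j}$ on $[t_j,t_{j+1})$, so that $|\xi-\xi^\flat|\le h$.

### 4.1 Estimating all plans at once

The number of grid plans grows exponentially in $1/h$. The following bound does not depend on that number.

**Lemma 4.1 (Layer decomposition).** *Let $g$ be a random absolutely continuous function on $[0,L]$. Suppose that $\mathbb E\,g(0)^2\le\sigma^2$ and $\mathbb E[g'(x)^2\mid\tau]\le\sigma^2$ for all $x$. For $M$ independent copies $(\tau^{(k)},g_k)$ of $(\tau,g)$,*
$$\Big\|\max_{\xi\in\Pi_n(L,y)}\Big|\frac1M\sum_{k=1}^Me^{-\rho\tau^{(k)}}g_k(\xi^\flat_{\tau^{(k)}})-\mathbb E\,e^{-\rho\tau}g(\xi^\flat_\tau)\Big|\Big\|_2\le\frac{(1+4L+4R)\,\sigma}{\sqrt M}.$$

*Proof.* Let $u$ be the last grid time not exceeding $\tau$. Then
$$e^{-\rho\tau}g(\xi_u)=e^{-\rho\tau}g(0)+\int_{\mathbb R}\zeta(s)\,\mathbf 1_{\{s<\xi_u-cu\}}\,ds,$$
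where $\zeta(s)=e^{-\rho\tau}g'(s+cu)\mathbf 1_{\{0\le s+cu\le L\}}$ does not depend on the plan. The first term contributes at most $\sigma/\sqrt M$.

Fix a layer $s$. For every plan, $\mathbf 1_{\{s<\xi_u-cu\}}$ is non-increasing in $u$. Symmetrise with independent random signs, which costs a factor $2$, and sort the sample by $u$. The maximum over plans is then bounded by the largest absolute partial sum of a martingale. Doob's inequality bounds the contribution of the layer by $4\|\zeta(s)\|_2/\sqrt M$.

If $\zeta(s)\ne0$, then $s\le L$ and $c\tau\ge-s$. Hence $\|\zeta(s)\|_2\le\sigma e^{-s^-/R}\mathbf 1_{\{s\le L\}}$, whose integral is $\sigma(L+R)$. Minkowski's inequality concludes the proof. $\square$

### 4.2 One Bellman step

An *estimator of level $l$* is a randomised algorithm which, given $y$, returns a function $\hat\psi(\cdot,y)$. This function is constant on the intervals $[kL2^{-l},(k+1)L2^{-l})$ and vanishes for $x<-r(y)$. Its *error* relative to $\psi$ is
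$$\sup_{x\le L,\;y}\|\hat\psi(x,y)-\psi(x,y)\|_2 .$$

Fix $q\in(\frac12,1)$ and $m>4$. For $E\ge1$ and $W\ge d$, an *$(E,W)$-family for $\psi$* is a sequence $\hat\psi_0=0,\hat\psi_1,\dots,\hat\psi_n$ in which $\hat\psi_l$ has level $l$, error at most $Eq^l$, and cost at most $Wm^l$.

Given such a family, define for $\xi\in\Pi_n(L,y)$
$$\Phi_0(\xi)=\int_0^\tau e^{-\rho t}(c-\rho\xi^\flat_t)\,dt+e^{-\rho\tau}G^I0(\xi^\flat_\tau),$$
$$\Phi_l(\xi)=e^{-\rho\tau}\big((\hat\psi_l-\hat\psi_{l-1})(\cdot,Y_1)*f^I\big)(\xi^\flat_\tau),\qquad1\le l\le n .$$
Let $\bar\Phi_l$ be the average of $4^{n-l}$ independent copies of $\Phi_l$, drawn independently across levels. Set
$$\hat Q_n=\sum_{l=0}^n\bar\Phi_l,\qquad\hat{\mathcal T}_n(x,y)=\Big(\big[\max_{\Pi_n(x^+,y)}\hat Q_n\big]_y-\delta x_h^-\Big)^+ .$$
Then $\hat{\mathcal T}_n$ is an estimator of level $n$. By telescoping,
$$\mathbb E\hat Q_n(\xi)=Q_y(\mathbb E\hat\psi_n)(\xi^\flat).\tag{4.1}$$

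For $\psi\in\mathcal B$ with $\|\psi\|\le R+1$, put
$$S(\psi)=\max_{\Pi_n(L,y)}|\hat Q_n-Q_y\psi|+C_02^{-n}.$$
We choose the uniform constant $C_0$ so that $C_02^{-n}$ exceeds $\delta h$ plus the rounding error given by Lemma 3.1 and (3.2). Then $|\hat{\mathcal T}_n-\mathcal T\psi|\le S(\psi)$.

**Proposition 4.2 (Stability of families).** *There is a constant $B\ge1$, uniform apart from its dependence on $q$ and $m$, with the following property. For any $(E,W)$-family for $\psi\in\mathcal B$, where $\|\psi\|\le R+1$, we have $\|S(\psi)\|_2\le BEq^n$. The objective $\hat Q_n$, the estimate $\hat{\mathcal T}_n$ and maximising plans for all $x$ can be computed at cost $BWm^n$.*

*Consequently $0,\hat{\mathcal T}_1,\dots,\hat{\mathcal T}_n$ is a $(BE,BW)$-family for $\mathcal T\psi$.*

*Proof.* **i) Error.** For $l\ge1$, condition on $(\tau,I,Y_1)$ and use (2.1) and Minkowski's inequality. This shows that Lemma 4.1 applies to $\Phi_l$ with $\sigma=CEq^l$.

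The lemma applies to the claim term of $\Phi_0$ with $\sigma=1$. The integral term of $\Phi_0$ equals $\int_0^\infty e^{-\rho t}(c-\rho\xi^\flat_t)\mathbf 1_{\{t<\tau\}}dt$, so its maximal sampling error is at most $(R+L)2^{-n}$ in $L^2$. Thus, for all $l$,
$$\big\|\max_\xi|\bar\Phi_l(\xi)-\mathbb E\Phi_l(\xi)|\big\|_2\le CEq^n(2q)^{l-n}.\tag{4.2}$$
These bounds form a geometric series because $2q>1$. By (4.1) and (3.2), the bias is at most $Eq^n+C2^{-n}$.

**ii) Cost.** The recursive calls cost at most $2W\sum_l4^{n-l}m^l\le 2Wm^n/(1-4/m)$.

There are $O(n2^n)$ time cells, once those with $t_j\ge n/\rho$ are merged into one. The objective is a sum over these cells of functions of the single value $\xi_{t_j}$. We tabulate these functions as follows.

- Each sample of level $l$ is simulated and added to a table indexed by its time cell, line and level. This takes $O(d+2^l)$ operations.
- For each time cell and line, the levels are merged and the result is convolved with the claim law on the grid. By the fast Fourier transform this takes $O(n2^n)$ operations.
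- The integral term of $\bar\Phi_0$ is obtained by cumulative sums over the time cells.

The constraints on a grid plan only link consecutive values. Backward induction with running maxima therefore solves the maximisation for all $x$, in $O(2^n)$ operations per time cell. The work outside the recursive calls is $O(dn^24^n)$, hence $O(Wm^n)$.

For the last assertion, apply the above at each level, and take $B\ge R$ to cover level $0$. $\square$

The *greedy decision* at $(x,y)$ continues if $x\ge0$ or $\hat{\mathcal T}_n(x,y)>0$. It then follows a maximiser $\hat\xi$ of $\hat Q_n$ on $\Pi_n(x^+,y)$, chosen by a fixed rule. Put
$$\operatorname{gap}(\xi)=\varphi(x^+,y)-Q_y\varphi(\xi),\qquad u=\varphi(0,y)-\delta x^- .$$
A wrong choice between continuing and abandoning costs $|u|$, and can occur only if $|u|\le S(\varphi)$. The loss of the greedy decision therefore satisfies
$$\operatorname{gap}(\hat\xi)\le2S(\varphi),\qquad\gamma\le\operatorname{gap}(\hat\xi)+|u|\mathbf 1_{\{|u|\le S(\varphi)\}}\le3S(\varphi).\tag{4.3}$$
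By Theorem 3.4, all requirements of Definition 2.1 on accuracy are met once $\|S(\varphi)\|_2\le(1-\chi)\varepsilon/3$ at every $y$.

### 4.3 Scaling with the number of lines

**Theorem 4.3 (No curse of dimensionality).** *Under Assumption A, the infinite-horizon problem is solvable at cost $Cd\,\varepsilon^{-p}$, where $C$ and $p$ are uniform constants.*

*Proof.* Start from the zero estimators of the zero function and apply Proposition 4.2 repeatedly. After $k$ steps we have a $(B^k,CdB^k)$-family for $\mathcal T^k0$. One further step costs $CdB^{k+1}m^n$ and gives
$$\|S(\varphi)\|_2\le B^{k+1}q^n+\|\mathcal T^k0-\varphi\|.\tag{4.4}$$
The last term is at most $R\chi^k$. Take $q=2^{-1/2}$ and $m=8$. The required accuracy is reached with $k,n\le C(1+\log(1/\varepsilon))$. $\square$

The learning experiments of [1] are run on a finite horizon. For a horizon $H$, we stop the reward at $T\wedge H$ and allow the remaining reserve to be paid out at $H$.

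**Theorem 4.4 (Finite horizon).** *Under Assumption A, for every $H<\infty$ and $\theta>0$, the problem with horizon $H$ is solvable at cost $Cd\,\varepsilon^{-2-\theta}$. The constant $C$ is uniform apart from its dependence on $H$ and $\theta$.*

*Proof.* Add the remaining time to the state. In (3.1) and in each $\Phi_l$, stop the integral at $\tau\wedge H$, multiply the claim term by $\mathbf 1_{\{\tau<H\}}$, and evaluate it at remaining time $H-\tau$.

This replaces $p_y$ by $p_y\mathbf 1_{[0,H)}$, which still satisfies (2.3). The bound $Q_y\psi\le\mathbb E\,\Xi$ in Proposition 3.3 remains valid. Lemma 4.1 is applied to $g\mathbf 1_{\{\tau<H\}}$. The preceding proofs therefore apply, and (4.4) holds.

By (3.4), the distance between $\mathcal T\psi$ and $\mathcal T\psi'$ at remaining time $H$ is at most $\Lambda$ times the integral over $[0,H]$ of the distance between $\psi$ and $\psi'$. Hence
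$$\|\mathcal T^k0-\varphi\|\le R(\Lambda H)^k/k!\,.$$
We may thus take $k=o(\log(1/\varepsilon))$, so that $B^k=\varepsilon^{-o(1)}$. The cost is $d\,\varepsilon^{-\log m/\log(1/q)-o(1)}$. It remains to choose $q$ close to $\frac12$ and $m$ close to $4$. $\square$

## 5 Policy-iteration estimate

On the infinite horizon, the number of Bellman steps above is of order $\log(1/\varepsilon)$. The factor $B^k$ then makes $p$ large, and our bound on $p$ diverges as $\rho\to0$. We now remove this effect under a generic condition on the portfolio.

**Assumption B.** The rates $a^1,\dots,a^d$ are distinct, and all $\eta^{ij}$ are positive.

In this section the portfolio is fixed. Constants may depend on it and on the parameters $q,m$ of the families. We consider $(E,W)$-families $\hat\varphi_0,\dots,\hat\varphi_n$ for $\varphi$, and write $\sigma=Eq^n$.

All limits are taken along an arbitrary sequence of such families with $\sigma\le1$ and $\sigma\to0$. Since $E\ge1$, we then have $n\to\infty$ and $2^{-n}=o(\sigma)$.

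### 5.1 Loss of the greedy decision

Let $\bar\gamma(x,y)$ be the expected loss of the greedy decision.

**Lemma 5.1 (Negligible loss).** *We have $\bar\gamma\le C\sigma$ everywhere, and $\bar\gamma(x,y)=o(\sigma)$ for each fixed $(x,y)$.*

*Proof.* Write $S=S(\varphi)$, so that $\|S\|_2\le C\sigma$. The first claim follows from (4.3). The abandonment term in (4.3) is zero if $u=0$, and otherwise has expectation at most $C\sigma^2/|u|$. It remains to prove that $\mathbb E\operatorname{gap}(\hat\xi)=o(\sigma)$.

Fix an integer $k\ge1$ and $\beta\in(0,1)$, and let $n>k$. Let $\tau^{(1)},\dots,\tau^{(M)}$ be the first-claim times drawn for the averages $\bar\Phi_l$ with $l>n-k$. Neither $M=1+4+\dots+4^{k-1}$ nor the joint law of these times depends on the family. Call two plans *close* if their distance is at most $2\beta$ and they differ by at most $2\beta$ at each $\tau^{(i)}$.

**i) Oscillation of the error.** Let $O$ be the largest difference between the values of $\hat Q_n-Q_y\varphi$ at two close plans of $\Pi_n(x^+,y)$. With $\bar\varphi_l=\mathbb E\hat\varphi_l$, we decompose
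$$\begin{aligned}(\hat Q_n-Q_y\varphi)(\xi)={}&\sum_{l\le n-k}(\bar\Phi_l-\mathbb E\Phi_l)(\xi)+(Q_y\bar\varphi_{n-k}-Q_y\varphi)(\xi^\flat)\\&+\big(Q_y\varphi(\xi^\flat)-Q_y\varphi(\xi)\big)+\sum_{l>n-k}\bar\Phi_l(\xi).\end{aligned}$$

- By (4.2), the maximum modulus of the first term is at most $C\sigma(2q)^{-k}$ in $L^2$.
- The second term is $\Lambda\kappa\sigma q^{-k}$-Lipschitz in $\xi^\flat$ for the distance $\operatorname{dist}$.
- The third term is $O(2^{-n})$.
- The fourth consists of $M$ terms $g(\xi^\flat_{\tau^{(i)}})$ with $\mathbb E\int_0^Lg'^2\le C_k\sigma^2$. Each satisfies $|g(x_1)-g(x_2)|\le|x_1-x_2|^{1/2}\|g'\|_{L^2[0,L]}$.

It follows that
$$\limsup\frac{\mathbb E\,O}\sigma\le C(2q)^{-k}+C_k\sqrt\beta.\tag{5.1}$$

**ii) A finite partition.** By Lemma 3.1, the countable set $\bigcup_{n'}\Pi_{n'}(x^+,y)$ is totally bounded. Fix a finite partition of it into sets of diameter at most $\beta$. Refine this partition according to the integers $\lfloor\xi_{\tau^{(i)}}/\beta\rfloor$, $i\le M$.

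To each non-empty class attach the infimum of the gap on it. Let $\Delta$ be the smallest non-zero number so obtained, with $\Delta=\infty$ if there is none. There are finitely many classes, so $\Delta>0$. Moreover $\Delta$ is a measurable function of the times $\tau^{(i)}$, so its law does not depend on the family.

Let $\Omega'$ be the event that $2S<\Delta$ and that the times $\tau^{(i)}$ lie in distinct time cells before $n/\rho$. Since $S\to0$ in probability and $\tau$ has a density, $\mathbb P(\Omega')\to1$.

**iii) Conclusion.** On $\Omega'$ we have $\operatorname{gap}(\hat\xi)\le2S<\Delta$. The infimum on the class of $\hat\xi$ is therefore zero. Choose a plan in that class with gap at most $2^{-n}$. Round it to level $n$ by Lemma 3.1, including the times $\tau^{(i)}$ among the points $s_j$.

For large $n$, the rounded plan $\xi'$ is close to $\hat\xi$ and has gap $O(2^{-n})$. Since $\hat Q_n(\hat\xi)\ge\hat Q_n(\xi')$, we obtain $\operatorname{gap}(\hat\xi)\le O+C2^{-n}$ on $\Omega'$. Hence
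$$\mathbb E\operatorname{gap}(\hat\xi)\le\mathbb E\,O+C2^{-n}+2\|S\|_2\,(1-\mathbb P(\Omega'))^{1/2}=\mathbb E\,O+o(\sigma).$$
We conclude from (5.1), letting $\beta\to0$ and then $k\to\infty$. $\square$

### 5.2 Smoothing by successive claims

The convergence in Lemma 5.1 is only pointwise. We make it uniform by using the randomness of the claim times, a device also used to prove ergodicity of Hawkes processes [6]. Write $P\Gamma(y)=\mathbb E_y\Gamma(Y_1)$.

**Lemma 5.2 (Uniform absolute continuity).** *Under Assumption B, let $\Gamma_n\ge0$ be uniformly bounded Borel functions on $\mathcal Y$ tending to zero pointwise. Then $P^{d+1}\Gamma_n\to0$ uniformly on bounded sets.*

*Proof.* Fix the lines $j_1,\dots,j_{d+1}$ of the first $d+1$ claims. Use the coordinates $t=\tau_{d+1}$ and $s_k=\tau_{d+1}-\tau_k$ for $k\le d$. For $y$ in a bounded set, their joint density on this event is at most
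$$Ce^{-|b|t}\le Ce^{-|b|t/2}\,e^{-|b|\sum_ks_k/(2d)}.$$
Moreover $Y_{d+1}=w(y,t)+\Theta(s)$, where $w$ stays in a bounded subset of $\mathcal Y$ and
$$\Theta^i(s)=\sum_{k\le d}\eta^{ij_k}e^{-a^is_k}.$$

The Jacobian determinant of $\Theta$ is a linear combination of the functions $\exp(-\sum_ka^{\pi(k)}s_k)$, indexed by permutations $\pi$. By Assumption B, these functions are distinct and the coefficients are non-zero. The determinant is analytic and not identically zero, so it is non-zero almost everywhere.

The image under $\Theta$ of the measure $e^{-|b|\sum_ks_k/(2d)}ds$ on $(0,\infty)^d$ therefore has an integrable density $g$ with bounded support. For a fixed bounded set $\mathcal K\subset\mathcal Y$ and every $N$,
$$\sup_w\int\Gamma_n(w+z)g(z)\,dz\le N\int_{\mathcal K}\Gamma_n+C\int g\,\mathbf 1_{\{g>N\}}.$$
Let $n\to\infty$ and then $N\to\infty$. It remains to integrate over $t$ and sum over the finitely many choices of lines. $\square$

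### 5.3 Policy evaluation

We evaluate the greedy strategy along one simulated path, using the current estimates as control variates, as in doubly robust evaluation [16].

Fix $J\ge1$. From $Y_0=y$ and $\tau_0=0$, simulate $J$ claims. At each $Y_j$ with $j<J$, compute two copies $\hat Q^j,\tilde Q^j$ of $\hat Q_n$ and one copy $\hat\varphi^j$ of $\hat\varphi_n$, all with fresh random numbers.

Start from $x_0=x$. At $(x_j,Y_j)$ take the greedy decision given by $\hat Q^j$. Let $\iota_j\in\{0,1\}$ indicate continuation and let $\xi^j$ be the maximising plan. Put
$$x_{j+1}=\xi^j_{\tau_{j+1}-\tau_j}-U_{j+1},\qquad\pi_j=e^{-\rho\tau_j}\iota_0\cdots\iota_{j-1},$$
and
$$\Psi(x,y)=\sum_{j=0}^{J-1}\pi_j\Big[\iota_j\big(\tilde Q^j(\xi^j)-\delta x_j^-\big)-\mathbf 1_{\{j\ge1\}}\hat\varphi^j(x_j,Y_j)\Big].$$
Then $\hat\psi(x,y)=\Psi(x_h,y)$ is an estimator of level $n$. The decisions at $x$ and $x_h$ coincide, so $|\hat\psi-\Psi|\le\delta h$. Let $\bar\psi=\mathbb E\hat\psi$, extended as a constant in $x$ beyond $L$.

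**Proposition 5.3 (Bias reduction).** *The estimator $\hat\psi$ has cost at most $CJWm^n$ and error at most $CJ\sigma$ relative to $\varphi$, with $C$ independent of $J$. Under Assumption B, for fixed $J$,*
$$\limsup\frac{\|\mathcal T^{d+1}\bar\psi-\varphi\|}\sigma\le\chi^J .$$

*Proof.* **i) Cost and error.** At each step, tracing and evaluating the plans for all $O(2^n)$ starting points takes $O(n4^n)$ operations. The cost bound then follows from Proposition 4.2.

Given $(x_j,Y_j)$, both $\iota_j(\tilde Q^j(\xi^j)-\delta x_j^-)$ and $\hat\varphi^j(x_j,Y_j)$ lie within $C\sigma$ of $\varphi(x_j,Y_j)$ in $L^2$, by Proposition 4.2 and (4.3). Summing over $j$ gives the error bound.

**ii) The mean.** Let $\epsilon=\mathbb E\hat\varphi_n-\varphi\in\mathcal B$, so that $\|\epsilon\|\le\sigma$. Condition on the path and the decisions up to step $j$. By (4.1) and (3.2), the conditional mean of $\tilde Q^j(\xi^j)$ is
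$$Q_{Y_j}\varphi(\xi^j)+\mathbb E\big[e^{-\rho(\tau_{j+1}-\tau_j)}\epsilon(x_{j+1},Y_{j+1})\mid Y_j,\xi^j\big]+O(2^{-n}).$$
With $\gamma_j$ the loss of the $j$-th decision, the terms in $\epsilon$ telescope:
$$\bar\psi(x,y)-\varphi(x,y)=-\sum_{j<J}\mathbb E[\pi_j\gamma_j]+\mathbb E[\pi_J\,\epsilon(x_J,Y_J)]+O(J2^{-n}).$$
By (3.3), the second term is at most $\chi^J\sigma$ in absolute value.

Put $\Gamma(y)=\sigma^{-1}\int_{-L}^L\bar\gamma(x,y)\,dx$. By Lemma 5.1, $\Gamma$ is uniformly bounded and tends to zero pointwise. For $j\ge1$, given the past and $(\tau_j,I_j,Y_j)$, the surplus $x_j\le L$ has density at most $\kappa$. Since $\bar\gamma=0$ for $x<-L$,
$$|\bar\psi-\varphi|(x,y)\le\bar\gamma(x,y)+\kappa\sigma\sum_{j=1}^{J-1}P^j\Gamma(y)+\chi^J\sigma+CJ2^{-n}.$$

**iii) Uniformity.** Apply the first inequality of (3.4) $d+1$ times. In the first application, integrate $\bar\gamma$ against the claim density. This gives
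$$|\mathcal T^{d+1}\bar\psi-\varphi|(x,y)\le\kappa\sigma\,P^{d+1}\Big(\sum_{j<J}P^j\Gamma\Big)(y)+\chi^J\sigma+CJ2^{-n}.$$
The function in parentheses is uniformly bounded and tends to zero pointwise. By Lemma 5.2, for each $N$ the right-hand side is $\chi^J\sigma+o(\sigma)$, uniformly on $\{|y|\le N\}$.

For $|y|>N$, Proposition 3.3 gives $c\int p_y=Q_y0(0)\le A/N$. The second inequality of (3.4) then bounds the left-hand side by $CJ\sigma\Lambda A/(cN)$. We conclude by letting $N\to\infty$. $\square$

### 5.4 The Monte Carlo rate

**Theorem 5.4 (Infinite horizon at the Monte Carlo rate).** *Let Assumptions A and B hold, with any $d\ge1$ and $\rho>0$. For every $\theta>0$ there is a constant $C$, depending on $\theta$ and on the portfolio, such that the infinite-horizon problem is solvable at cost $C\varepsilon^{-2-\theta}$.*

*Proof.* Choose $\frac12<q'<q<1$ and $4<m'<m$ with $\log m/\log(1/q)\le2+\theta$.

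**i) Extension step.** We claim that there are an integer $s\ge1$ and $\sigma_0>0$ with the following property. From any $(E,W)$-family $\hat\varphi_0,\dots,\hat\varphi_n$ for $\varphi$ with $\sigma=Eq^n\le\sigma_0$, one can build an estimator of $\varphi$ of level $n+s$, with error at most $Eq^{n+s}$ and cost at most $Wm^{n+s}$.

For a given $s$, let $J$ be the least integer with $\chi^J\le q^s/4$, so that $J=O(s)$. Proposition 5.3 holds along every sequence of families with $\sigma\to0$. Hence there is $\sigma_0=\sigma_0(s)\in(0,1)$ such that $\sigma\le\sigma_0$ implies
$$\|\bar\psi\|\le R+1,\qquad\|\mathcal T^{d+1}\bar\psi-\varphi\|\le\tfrac12\sigma q^s.\tag{5.2}$$

Set $\hat\psi_l=\hat\varphi_l$ for $l\le n$. For $n<l\le n+s$, let $\hat\psi_l$ be the average of $4^{l-n}$ independent runs of $\hat\psi$. We regard all of these as estimators of the deterministic function $\bar\psi$.

Their errors are at most $\sigma q^{l-n}+CJ\sigma$ for $l\le n$, and at most $CJ\sigma2^{n-l}$ for $l>n$. Thus, for all $l\le n+s$,
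$$\text{error}\le CJ\sigma\,(q')^{l-n},\qquad\text{cost}\le CJWm^n\,(m')^{l-n}.$$
They form a family for $\bar\psi$ with parameters $(q',m')$.

Apply Proposition 4.2 to this family $d+1$ times, with $B=B(q',m')$. At level $n+s$ we obtain an estimator of $\mathcal T^{d+1}\bar\psi$ with
$$\text{error}\le B^{d+1}CJ(q')^s\,\sigma,\qquad\text{cost}\le B^{d+1}CJ(m')^s\,Wm^n .$$
Neither $B$ nor $C$ depends on $s$. Since $J=O(s)$, we can fix $s$ so large that these bounds are at most $\frac12\sigma q^s$ and $Wm^{n+s}$. Together with (5.2), this proves the claim.

**ii) Induction.** Put $E=1+R+\delta L$ and choose $n_0$ with $Eq^{n_0}\le\sigma_0$. Let $\hat\varphi_0=0$. For $1\le l<n_0+s$, run the estimator of Theorem 4.3 with accuracy $q^l$, and read it at the left endpoints of the grid of level $l$. Since $\varphi$ is $\delta$-Lipschitz, the resulting $\hat\varphi_l$ has error at most $Eq^l$.

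Choose $W\ge d$ so that these finitely many estimators cost at most $Wm^l$. The extension step, applied for $n=n_0,n_0+1,\dots$, continues them to an $(E,W)$-family for $\varphi$ with all levels.

By Proposition 4.2 we obtain $\|S(\varphi)\|_2\le Cq^n$ at cost $Cm^n$. Take the least $n\ge1$ with $Cq^n\le(1-\chi)\varepsilon/3$. Then $m^n\le C\varepsilon^{-2-\theta}$, and the result follows from (4.3) and Theorem 3.4. $\square$

**Remark 5.5 (Scope of the bounds).** The threshold $\sigma_0$ comes from a compactness argument. Hence the starting level $n_0$ and the constant in Theorem 5.4 are not explicit, and we do not claim that this constant is polynomial in $d$. The constants in Theorems 4.3 and 4.4 are independent of $d$ but large, and we make no claim about practical running times. It remains open whether the bound $Cd\,\varepsilon^{-2-\theta}$ holds on the infinite horizon with $C$ independent of $d$.

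## Bibliography

[1] P. Aubert, E. Chevalier, V. Ly Vath. Optimal dividend and capital injection under self-exciting claims. arXiv:2511.19701.

[2] I. Agostino, T. Mastrolia. Approximation of singular-stopping control driven by Hawkes processes via rescaled MDPs. arXiv:2602.05025.

[3] H. Albrecher, P. Azcue, N. Muler. Optimal dividend strategies for a catastrophe insurer. arXiv:2311.05781.

[4] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

[5] T. R. Bielecki, T. Mastrolia, H. Yan. Continuous-time reinforcement learning for controlled Hawkes jump-diffusions. arXiv:2608.19151.

[6] S. Clinet, N. Yoshida. Statistical inference for ergodic point processes and application to limit order book. *Stochastic Process. Appl.* 127, 2017.

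[7] A. Dassios, H. Zhao. Exact simulation of Hawkes process with exponentially decaying intensity. *Electron. Commun. Probab.* 18, 2013.

[8] M. H. A. Davis. *Markov Models and Optimization*. Chapman & Hall, 1993.

[9] B. de Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. *Trans. XVth Int. Congress of Actuaries* 2, 1957.

[10] W. E, M. Hutzenthaler, A. Jentzen, T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. *Partial Differ. Equ. Appl.* 2, 2021.

[11] A. Farahmand. Action-gap phenomenon in reinforcement learning. *NIPS*, 2011.

[12] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 2008.

[13] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

[14] J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: sample-efficient Monte-Carlo planning. *NIPS*, 2016.

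[15] S. Heinrich. Monte Carlo complexity of global solution of integral equations. *J. Complexity* 14, 1998.

[16] N. Jiang, L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.

[17] M. Kearns, Y. Mansour, A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49, 2002.

[18] N. Kulenko, H. Schmidli. Optimal dividend strategies in a Cramér–Lundberg model with capital injections. *Insurance Math. Econom.* 43, 2008.

[19] J. Li, C. Wang, F. Xi. Dynamic programming and near-optimal feedback control for Hawkes jump-diffusions. arXiv:2612.34616.

[20] A. Løkka, M. Zervos. Optimal dividend and issuance of equity policies in the presence of proportional costs. *Insurance Math. Econom.* 42, 2008.

[21] M. Meunier, C. Reisinger, Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

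[22] M. Reppen, J.-C. Rochet, H. M. Soner. Optimal dividend policies with random profitability. arXiv:1706.01813.

[23] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica* 65, 1997.

[24] A. Shapiro. Asymptotic analysis of stochastic programs. *Ann. Oper. Res.* 30, 1991.

[25] Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[26] The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.
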